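# Under Weak Signal the Infinitesimal Jackknife Sees Only the Output Layer of a Shallow ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosal, Zhou and Hooker found that the Infinitesimal Jackknife (IJ) can perform poorly on neural networks, and suggested computing its directional derivatives more directly. We show that exact derivatives cannot repair it for ReLU networks. We study the global least-squares fit, over bounded parameters, of one hidden layer of $h$ units on $d$ uniform inputs, with Gaussian noise of variance $\sigma^2$. Both $d$ and $h$ are fixed, and the best approximating network is assumed unique and nondegenerate.

If $\sigma\to\infty$, however slowly, and $\sigma^2=o(n)$, then with probability tending to one the hyperplanes of the hidden units do not move at all under small reweightings. The IJ is then that of a linear regression on the hidden features. For each fixed $\sigma$ this happens with probability bounded away from zero as $n\to\infty$. In the first regime a correctly specified fit is asymptotically normal, yet the limiting IJ variance, averaged over inputs, is only $(h+1)/(h(d+1)+1)$ of the true one. In that regime the delete-$k$ jackknife has the same wrong limit for $k\ll\sigma^2$ and the right one for $\sigma^2\ll k\le n/2$, and leave-one-out cross-validation counts only the output-layer parameters.

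## 1 Introduction

This paper concerns the limits of uncertainty quantification by differentiation. The Infinitesimal Jackknife (IJ) estimates the variance of a statistic from its derivatives with respect to the weights of the observations [Jaeckel (1972), Efron (1982)]. For smooth M-estimators these derivatives give the sandwich formula and accurately predict the effect of refitting [Giordano et al. (2019)]. Ghosal, Zhou and Hooker (2022), henceforth GZH, use them to compare and combine models of different kinds. For neural networks GZH evaluate the smooth M-estimator formula and find undercoverage in several settings. They speculate that the kinks of the ReLU function are negligible in small networks, and they name a more direct calculation of the derivatives as one way forward.

It is known that a fit can lie on a kink of its loss. The join of a segmented regression may fall on a data point [Hudson (1966)], although such fits are asymptotically normal [Feder (1975)]. Under hinge loss, local minima of ReLU networks are flat or nondifferentiable [Laurent and von Brecht (2018)]. Under squared error, Yun, Sra and Jadbabaie (2019) observed numerically that training leaves many inputs on the hyperplanes of the hidden units. Experiments also show that influence functions for networks [Koh and Liang (2017)] can disagree with retraining [Basu et al. (2021), Bae et al. (2022)]. Li, Zhou and Yan (2026) give a ReLU training example in which no linear predictor reproduces the effect of finite perturbations. We know of no earlier result that determines how many kinks bind at the least-squares network, or the resulting limit of the IJ.

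We determine both for an identified, nondegenerate network with one hidden layer, when the signal is weak relative to the noise but still estimable. With probability tending to one, the largest possible number of kinks bind. Each hyperplane is held in place by $d$ observations, so derivatives of every order miss its sampling variability. This occurs with a single hidden unit, exact optimization and a correct model. It persists under finite reweightings below a threshold whose order we identify.

We set out the model in §2 and give the main theorem in §3. Finite reweightings are treated in §4 and model comparisons in §5. Open questions are collected in §6, and all proofs are in the appendices.

## 2 Model Framework

As in the simulations of GZH, the inputs are uniform and the noise is Gaussian. We observe $n$ independent copies of
$$X\sim U[-1,1]^d,\qquad Y=\eta(X)+\sigma\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }X,$$
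where $\eta$ is a fixed continuous function. **Throughout, $\sigma=\sigma_n$ is bounded away from zero and $\sigma^2/n\to0$.** After rescaling, this is a signal $\eta/\sigma$ in unit noise.

Write $\tilde x=(1,x)$. Absorbing the sizes of the output weights into the hidden weights, a network with $h$ units is
$$f_\theta(x)=b+\sum_{j=1}^h s_j(w_j^\top\tilde x)_+,\qquad s_j\in\{-1,1\},$$
with $\theta=(b,w_1,\dots,w_h)\in\mathbb R^p$ and $p=h(d+1)+1$. The integers $d,h\ge1$ are fixed.

For a probability vector $P$, let $\hat f_P$ be a global minimizer of $\sum_iP_i(Y_i-f_\theta(X_i))^2$ over all signs and all $\theta$ in a closed ball $\Theta$ centered at the origin. Put $P^0=(1/n,\dots,1/n)$ and $\hat f=\hat f_{P^0}$.

**Condition 1.** Up to reordering the units, the risk $R=\frac12\mathbb E(\eta(X)-f_\theta(X))^2$ has a unique minimizer $(s,\theta_0)$, and $\theta_0$ is interior to $\Theta$. The sets $\{x:w_{0j}^\top\tilde x=0\}$ are distinct hyperplanes meeting the open cube. The Hessian $H=\nabla^2R(\theta_0)$ is positive definite.

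Condition 1 is assumed in every result below. We use the following terms.

- **Correct specification:** $\eta=f_0$, where $f_0=f_{\theta_0}$.
- **Regular query point:** a point of the cube on none of the $h$ hyperplanes.
- **Gradient features:** $\phi_\theta(x)=\big(1,(s_j\mathbf 1\{w_j^\top\tilde x>0\}\tilde x)_{j\le h}\big)\in\mathbb R^p$. We put $\phi=\phi_{\theta_0}$ and $G=\mathbb E\,\phi\phi^\top$.
- **Output-layer features:** $z_\theta(x)=\big(1,(s_j(w_j^\top\tilde x)_+)_{j\le h}\big)\in\mathbb R^{h+1}$. Thus $z_\theta=J_\theta^\top\phi_\theta$ for the block-diagonal matrix $J_\theta=\operatorname{diag}(1,w_1,\dots,w_h)$. We put $z=z_{\theta_0}$ and $J=J_{\theta_0}$.

The matrix $G$ is positive definite: if $v^\top\phi=0$ almost everywhere, crossing the $j$th hyperplane shows that the $j$th block of $v$ vanishes, and then so does the intercept. Differentiating $\nabla R=-\mathbb E[(\eta-f_\theta)\phi_\theta]$ shows that $R$ is $C^2$ near $\theta_0$, with
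$$H=G-\operatorname{diag}(0,\Xi_1,\dots,\Xi_h),\qquad \Xi_j=s_j\varrho_j\,\mathbb E\big[(\eta-f_0)\tilde X\tilde X^\top\mid w_{0j}^\top\tilde X=0\big].\tag{2.1}$$
Here $\varrho_j$ is the density of $w_{0j}^\top\tilde X$ at zero.

Condition 1 has correctly specified examples for all $d$ and $h$. Take $\theta_0$ interior to $\Theta$, with distinct hyperplanes meeting the open cube, such that no nonempty partial sum of the functions $s_jw_{0j}^\top\tilde x$ is constant. The jumps of $\nabla f_0$ determine each $s_j$ and $\pm w_{0j}$, and the restriction on partial sums excludes sign changes. Finally $H=G$.

## 3 Infinitesimal Jackknife

With $\mathbf e_i$ the $i$th coordinate vector, the directional derivatives and the IJ variance estimate are
$$U_i(x)=\lim_{t\downarrow0}\frac{\hat f_{P^0+t(\mathbf e_i-P^0)}(x)-\hat f(x)}{t},\qquad \hat V_{\rm IJ}(x)=\frac1{n^2}\sum_{i=1}^nU_i(x)^2.$$
Any convention may be used if a limit fails to exist. Put $A_{\rm out}=J(J^\top GJ)^{-1}J^\top$ and define three functions of $x$:
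$$V_{\rm true}=\phi^\top H^{-1}GH^{-1}\phi,\qquad V_{\rm sand}=\phi^\top G^{-1}\phi,\qquad V_{\rm out}=\phi^\top A_{\rm out}\phi=z^\top(\mathbb E zz^\top)^{-1}z.$$

### 3.1 ReLU Networks as M-estimators

The smooth M-estimator formula can be evaluated by setting the second derivative of the ReLU to zero. Let $\hat\phi$ and $\hat z$ be the fitted features, $\hat G$ the empirical Gram matrix of $\hat\phi$, and $\hat e_i$ the residuals. In our parametrization the formula gives
$$\hat V_{\rm sand}(x)=\frac1{n^2}\sum_i\big(\hat\phi(x)^\top\hat G^{-1}\hat\phi(X_i)\hat e_i\big)^2.$$
The following facts are routine and serve as a benchmark.

**Proposition 1.** *Suppose that $\sigma\to\infty$ or that the model is correctly specified. At each regular $x$,*
$$\frac{\sqrt n}{\sigma}\big(\hat f(x)-f_0(x)\big)\xrightarrow{d}N(0,V_{\rm true}(x)),\qquad \frac n{\sigma^2}\hat V_{\rm sand}(x)\xrightarrow{p}V_{\rm sand}(x).$$

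So the formula is consistent under correct specification, but in general it omits the terms $\Xi_j$ in (2.1). One might hope that the exact derivatives restore these terms. Instead they lose the hyperplanes altogether.

### 3.2 IJ with Exact Derivatives

We call the fit **pinned** if both of the following hold.

- Each fitted hyperplane passes through $d$ training inputs. Almost surely no hyperplane passes through more.
- For all $P$ in a neighborhood of $P^0$, the refit $\hat f_P$ is the $P$-weighted linear regression of $Y$ on the fixed features $\hat z(X)$.

For a pinned fit, the derivatives of $P\mapsto\hat f_P$ of every order are those of this linear regression.

**Theorem 1.**

*(a) If $\sigma\to\infty$, the fit is pinned with probability tending to one.*

*(b) For every fixed $\sigma>0$, $\liminf_n\Pr(\text{the fit is pinned})>0$.*

**Corollary 1.** *Let $x$ be regular.*

*(a) If $\sigma\to\infty$, then $n\hat V_{\rm IJ}(x)/\sigma^2\xrightarrow{p}V_{\rm out}(x)$. The interval $\hat f(x)\pm1.96\,\hat V_{\rm IJ}(x)^{1/2}$ covers $f_0(x)$ with probability tending to*
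$$2\Phi\Big(1.96\sqrt{V_{\rm out}(x)/V_{\rm true}(x)}\Big)-1.$$

*(b) Under correct specification, $V_{\rm out}\le V_{\rm true}$ and*
$$\mathbb E V_{\rm out}(X)=h+1,\qquad \mathbb EV_{\rm true}(X)=h(d+1)+1.$$
*In that case $\hat V_{\rm IJ}(x)$ is inconsistent for every fixed $\sigma$ wherever $V_{\rm out}(x)<V_{\rm true}(x)$.*

Since $\sigma$ may diverge arbitrarily slowly, our results for $\sigma\to\infty$ also hold when first $n\to\infty$ and then $\sigma\to\infty$. Otherwise there would be failing pairs with $\sigma_k\to\infty$ and $n_k\ge k\sigma_k^2$, and these form an admissible sequence.

A heuristic explains the role of $\sigma$. Moving a hyperplane a distance $\rho$ carries it past about $M=n\rho$ inputs. Curvature changes the total loss by about $n\rho^2$, while the noise at those inputs changes it by about $\sigma\rho\sqrt M$. The noise dominates when $M\ll\sigma^2$. For $d=1$ this resembles Burgers' equation with Brownian initial velocity, where the minimizer moves only by jumps [Sinai (1992), Bertoin (1998)].

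Our proof works in every dimension and does not use that theory. Its main step adapts the isolation argument of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006), which shows that a randomly perturbed objective rarely has near ties.

### 3.3 Examples

The limits below are for $\sigma\to\infty$, with $\Theta$ large enough to contain $\theta_0$ in its interior.

- **One unit.** Let $d=h=1$ and $\eta(x)=x_+$. For $x>0$,
$$V_{\rm true}(x)=2+24(x-\tfrac12)^2,\qquad V_{\rm out}(x)=1+\tfrac{48}5(x-\tfrac14)^2.$$
As $x\downarrow0$ the ratio tends to $1/5$, and the limiting coverage to about 62%.

- **Several inputs.** Under correct specification, some regular $x$ has $V_{\rm out}(x)/V_{\rm true}(x)\le(h+1)/p$. For $d=6$ and $h=5$, one of the architectures in GZH, this bound is $1/6$ and the limiting coverage there is below 58%. Taking $d$ large makes it arbitrarily small.

- **Failure of both estimates.** Let $d=h=1$ and $\eta(x)=x_++\kappa(6x^2-6|x|+1)$. The added term is orthogonal to $\phi=(1,\mathbf 1\{x>0\},x_+)$, so $x_+$ remains a stationary point of the risk. The risk is perturbed by $O(\kappa)$ uniformly, and in $C^2$ near $\theta_0$. Hence Condition 1 holds with $f_0=x_+$ for small $\kappa>0$. Here $H=G-\frac\kappa2\mathbf e_2\mathbf e_2^\top$ and $(G^{-1})_{22}=10$, so
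$$\mathbb EV_{\rm out}=2,\qquad\mathbb EV_{\rm sand}=3,\qquad\mathbb EV_{\rm true}=2+(1-5\kappa)^{-2}>3.$$

## 4 Finite Reweightings

A natural response to Theorem 1 is to replace derivatives by finite differences. Let $P=P_n$ be deterministic, and measure its size by $m=|n(P-P^0)|^2>0$. Averaging over all permutations $\pi$ of its entries, define
$$\hat V_P(x)=\frac{n-1}{m}\,\mathbb E_\pi\big(\hat f_{\pi P}(x)-\hat f(x)\big)^2.$$
Taking $P=P^0+t(\mathbf e_1-P^0)$ gives the finite-difference IJ. Taking $P$ uniform on $n-k$ observations gives the delete-$k$ jackknife, with $m=kn/(n-k)$. Write $e_i=Y_i-f_0(X_i)$.

**Theorem 2.** *Suppose that $\sigma\to\infty$ and $m=O(n)$, and that $m/\sigma^2$ tends to $0$ or to $\infty$. Put $A=A_{\rm out}$ in the first case and $A=H^{-1}$ in the second. At each regular $x$,*
$$\hat f_P(x)-\hat f(x)=\sum_i\big(P_i-\tfrac1n\big)\,\phi(x)^\top A\,\phi(X_i)e_i+o_p(\sigma\sqrt m/n),\tag{4.1}$$
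*and*
$$\frac n{\sigma^2}\hat V_P(x)\xrightarrow{p}\begin{cases}V_{\rm out}(x),& m/\sigma^2\to0,\\ V_{\rm true}(x),& m/\sigma^2\to\infty.\end{cases}$$

The first case includes exact leave-one-out retraining. It also gives a lower bound on the size of any repair of this form. Given $m=o(n)$, the choice $\sigma^2=\sqrt{n(1+m)}$ yields an asymptotically normal fit for which $\hat V_P$ sees only the output layer.

The second case shows that the order $\sigma^2$ is sharp. It follows the principle of Shao and Wu (1989) that deleting more observations compensates for a lack of smoothness.

The jackknife is biased upward in expectation [Efron and Stein (1981)]. This is compatible with Theorem 2, whose limits are in probability and ignore rare large jumps of the fit.

## 5 Model Comparisons

At one query point, the test of GZH divides the squared difference of two predictions by $n^{-2}\sum_i(U_i^{(1)}-U_i^{(2)})^2$ and refers the ratio to $\chi_1^2$. We apply it to $\hat f$ and to the linear regression $\check f$ of $Y$ on the population features $z(X)$.

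Models are also compared by leave-one-out cross-validation. Let $\hat f_{-i}$ be the refit without observation $i$, and put ${\rm CV}=\sum_i(Y_i-\hat f_{-i}(X_i))^2$ and ${\rm RSS}=\sum_i\hat e_i^2$.

**Corollary 2.** *Suppose that $\sigma\to\infty$.*

*(a) Let the model be correctly specified, and let $x$ be regular with $V_{\rm out}(x)<V_{\rm true}(x)$. Then $\sqrt n(\hat f(x)-\check f(x))/\sigma$ has a centered normal limit, but the test with exact derivatives rejects with probability tending to one.*

*(b) $({\rm CV}-{\rm RSS})/\sigma^2\xrightarrow{p}2(h+1)$.*

For smooth, correctly specified models, cross-validation asymptotically charges the AIC penalty $2p$ [Stone (1977)]. Here it charges nothing for the $hd$ parameters that position the hyperplanes.

## 6 Discussions

For the ReLU networks studied here, no improvement in computing the directional derivatives can make the IJ generally consistent. Under correct specification the smooth formula is consistent and the exact IJ is not. Under misspecification both can fail. Neither failure requires a wide network, since $hd$ observations suffice to pin the fit.

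Our results concern global minimizers of identified networks of fixed size. They do not cover early stopping or redundant units, and we do not claim that they explain the particular simulations of GZH. We have not found the limit law of the IJ at fixed $\sigma$, or that of $\hat V_P$ when $m\asymp\sigma^2$. It would also be useful to know whether growing width, which weakens each unit, has the same effect as growing noise.

## Appendix A: Asymptotics for ReLU networks

Positive constants $c,C$ may change between lines and do not depend on $n$, which is taken sufficiently large. We write "whp" for "with probability tending to one", and $\phi_i=\phi(X_i)$.

**Geometry.** For each $j$, choose $d$ affinely independent points on the $j$th hyperplane, inside the open cube and off the other hyperplanes. Their vectors $\tilde x$ form a basis of $w_{0j}^\perp$. Center closed balls $O_{j1},\dots,O_{jd}$ at these points. Take them so small that all $hd$ balls are disjoint, lie in the cube, miss the other hyperplanes, and satisfy
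$$\sum_{k=1}^d|v^\top\tilde x_k|\ge c|v|\qquad\text{for all }v\perp w_{0j},\ x_k\in O_{jk}.\tag{A.1}$$
Put $O_j=\bigcup_kO_{jk}$. Fix the signs at their optimal values. Choose a closed ball $\mathcal N\subset\operatorname{int}\Theta$ about $\theta_0$ so small that the following hold for $\theta\in\mathcal N$.

- $\nabla^2R(\theta)\succeq H/2$.
- $w_j=\lambda_j(\theta)(w_{0j}+u_j(\theta))$, with $u_j(\theta)\perp w_{0j}$ and $\lambda_j(\theta)\in[\frac12,2]$. Both maps are Lipschitz.
- The hyperplane of unit $l$ misses $O_j$ whenever $l\ne j$.
- For $0<\rho\le1$,
$$c\rho\le\Pr(X\in O_{jk},\,|w_j^\top\tilde X|\le\rho)\le\Pr(|w_j^\top\tilde X|\le\rho)\le C\rho.\tag{A.2}$$
- The set of *stable* inputs, $\mathcal S=\{x:\phi_\theta(x)=\phi(x)\text{ for all }\theta\in\mathcal N\}$, satisfies $\mathbb E[\phi\phi^\top\mathbf 1_{\mathcal S}]\succeq\frac23G$.

Inputs sufficiently close to a population hyperplane are not stable, because changing the intercept of that unit switches them. The *hidden directions* are
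$$\mathcal H=(\operatorname{range}J)^\perp=\{(0,v_1,\dots,v_h):v_j\perp w_{0j}\}.$$

**Empirical processes.** Let
$$L(\theta)=\tfrac12\sum_i(Y_i-f_\theta(X_i))^2,\qquad g_i(\theta)=-(Y_i-f_\theta(X_i))\phi_\theta(X_i).$$
Put $g=\sum_ig_i$ and $\bar g_i=g_i-\nabla R$. The function $L$ is Lipschitz on $\mathcal N$, with gradient $g$ almost everywhere.

**Lemma 1.** *Let $\alpha\in\mathbb R^n$, $\gamma\in\mathcal N$ and $0<r\le1$ be deterministic, and fix $q\ge2$. Then*
$$\Big\|\sup_{\mathcal N}\Big|\sum_i\alpha_i\bar g_i\Big|\Big\|_q\le C\sigma|\alpha|.\tag{A.3}$$
*The same bound holds for the centered versions of $\frac12f_\theta(X_i)^2-Y_if_\theta(X_i)$, with the supremum over all signs and all of $\Theta$. If $q=2$, or if all $\alpha_i=1$ and $nr\ge1$, then*
$$\Big\|\sup_{\theta\in\mathcal N,\,|\theta-\gamma|\le r}\Big|\sum_i\alpha_i\big(\bar g_i(\theta)-\bar g_i(\gamma)\big)\Big|\Big\|_q\le C\sigma|\alpha|\sqrt r.\tag{A.4}$$

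*Proof.* We use the following maximal inequality [Pollard (1990), Sections 4 and 7]. For a VC-subgraph class with envelope $\bar F$ and i.i.d. $Z_i$,
$$\Big\|\sup_\psi\Big|\sum_i\alpha_i(\psi(Z_i)-\mathbb E\psi)\Big|\Big\|_q\le C\Big\|\Big(\sum_i\alpha_i^2\bar F(Z_i)^2\Big)^{1/2}\Big\|_q,$$
where $C$ depends only on $q$ and the VC index. Coordinatewise, the subgraphs of our uncentered functions are Boolean combinations of boundedly many polynomial inequalities of degree at most two. Their VC indices are therefore bounded.

The first two claims follow with $\bar F=C\sigma(1+|\epsilon|)$. For (A.4) take
$$\bar F=Cr+C\sigma(1+|\epsilon|)\sum_j\mathbf 1\{|w_j(\gamma)^\top\tilde X|\le Cr\}.$$
By (A.2), $\mathbb E\bar F^q\le C\sigma^qr$. This settles $q=2$, and Rosenthal's inequality settles the other case. ∎

**Localization.** Put $\delta=n(P-P^0)$, so that $\sum_i\delta_i=0$ and $|\delta|^2=m$. Let $L_P$ be the loss with weights $1+\delta_i$.

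By compactness and Condition 1, $R$ exceeds its minimum by a constant outside the relabeled copies of $\operatorname{int}\mathcal N$. By Lemma 1, $L$ exceeds $L(\theta_0)$ by $cn$ there, on an event $\Omega_n$ that holds whp. On $\Omega_n$, after relabeling:

- the parameter of $\hat f_P$ lies in $\operatorname{int}\mathcal N$ for all $P$ in some neighborhood of $P^0$;
- for a given deterministic $P$, the same holds outside an exceptional event of probability at most $C(\sigma\sqrt m/n)^4$, by Lemma 1 with $\alpha=\delta$ and $q=4$.

We therefore let $\hat\theta$ and $\hat\theta_P$ minimize $L$ and $L_P$ over $\mathcal N$, choosing the parameters of $\hat f$ and $\hat f_P$ when these lie in $\mathcal N$. With $W=\sup_{\mathcal N}|\sum_i\bar g_i|=O_p(\sigma\sqrt n)$,
$$L(\theta)-L(\theta_0)\ge c_0n|\theta-\theta_0|^2-W|\theta-\theta_0|\qquad(\theta\in\mathcal N).\tag{A.5}$$
Thus every minimizer of $L(\theta)-t^\top\theta$ over $\mathcal N$ is within $(W+|t|)/(c_0n)$ of $\theta_0$. In particular, $\hat\theta-\theta_0=O_p(\sigma/\sqrt n)$.

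**First-order condition.** Suppose that, near a local minimizer of a Lipschitz function, the gradient is almost everywhere within $\omega$ of a vector $a$. Then
$$|a|\le\omega,\tag{A.6}$$
since otherwise $-a$ would be a direction of descent.

**Proof of Proposition 1.** By (A.4),
$$g(\theta)=g(\theta_0)+nH(\theta-\theta_0)+o_p(\sigma\sqrt n)$$
uniformly within $O(\sigma/\sqrt n)$ of $\theta_0$. Applying (A.6) at $\hat\theta$ gives
$$\hat\theta-\theta_0=n^{-1}H^{-1}\sum_i\phi_ie_i+o_p(\sigma/\sqrt n).\tag{A.7}$$
The vectors $\phi_ie_i/\sigma$ have mean zero, bounded fourth moments and covariance tending to $G$. At regular $x$ we have $f_\theta(x)=\theta^\top\phi(x)$ near $\theta_0$, so the normal limit follows. By (A.2), $\hat\phi(X_i)\ne\phi_i$ for only $o_p(n)$ indices. The law of large numbers then gives the limit of $\hat V_{\rm sand}$. ∎

## Appendix B: Gaussian shifts of the loss

Define
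$$\Gamma=\sum_{X_i\in\mathcal S}\phi_i\phi_i^\top,\qquad\zeta=\sigma\sum_{X_i\in\mathcal S}\epsilon_i\phi_i=O_p(\sigma\sqrt n).$$
The event $\mathcal D=\{\Gamma\succeq nG/2\}$ depends only on the inputs and holds whp. Let $\mathcal G$ be generated by all the inputs and by the noise at inputs that are not stable.

Given $\mathcal G$, we have $\zeta\sim N(0,\sigma^2\Gamma)$. On $\mathcal N$, the function $g+\zeta$ is $\mathcal G$-measurable, and so is $L(\theta)+\zeta^\top\theta$ up to an additive constant. A finite convex conjugate is differentiable almost everywhere, so $\hat\theta$ is almost surely unique on $\mathcal D$.

Let $I$ be a nonempty set of indices with $X_i\in O_{j(i)}$ for $i\in I$, and put
$$F_I(\theta)=\sum_{i\in I}|w_{j(i)}^\top\tilde X_i|.$$
Shifting the noise can add a linear function, or a multiple of $F_I$, to the loss.

**Lemma 2.** *On $\mathcal D$ there are vectors $\nu_t$ and $\nu_I$, depending on the data only through the inputs, with the following effects on $L$ over $\mathcal N$, up to additive constants.*

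*(a) For $t\in\mathbb R^p$, replacing $\epsilon$ by $\epsilon+\nu_t$ adds $\sigma t^\top\theta$. Moreover $|\nu_t|\le C|t|/\sqrt n$.*

*(b) For $\tau\in\mathbb R$, replacing $\epsilon$ by $\epsilon+\tau\nu_I$ adds $\sigma\tau F_I$. Moreover*
$$|\nu_I|^2\le C|I|,\qquad|\nu_I^\top\epsilon|\le2\Big|\sum_{i\in I}s_{j(i)}\epsilon_i\Big|+\frac{C|I||\zeta|}{n\sigma}.$$
*If no input in $I$ is stable, then $|\nu_I|^2\ge4|I|$.*

*Proof.* A shift by $\nu$ adds $-\sigma\sum_i\nu_if_\theta(X_i)$ and a constant. For (a), take $(\nu_t)_i=-\mathbf 1\{X_i\in\mathcal S\}\phi_i^\top\Gamma^{-1}t$. Then $|\nu_t|^2=t^\top\Gamma^{-1}t$ and $\nu_t^\top\epsilon=-t^\top\Gamma^{-1}\zeta/\sigma$.

For (b), on $O_j$ every unit other than $j$ is linear in $\theta\in\mathcal N$. Hence, for $i\in I$,
$$2s_{j(i)}f_\theta(X_i)=|w_{j(i)}^\top\tilde X_i|+t_i^\top\theta,\qquad|t_i|\le C.$$
Take $\nu_I=-2\sum_{i\in I}s_{j(i)}\mathbf e_i+\nu_t$ with $t=-\sum_{i\in I}t_i$. The bounds follow from (a), and the two parts have disjoint supports when no input in $I$ is stable. ∎

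The next lemma transfers local properties of the loss from fixed points to its minimizer. It is a first-moment count in the manner of the Kac–Rice formula.

**Lemma 3.** *Let $1/n\le r=O(\sigma/\sqrt n)$, and let $\hat\gamma$ be a point of $\theta_0+r\mathbb Z^p$ nearest to $\hat\theta$. Fix $K$. Suppose that each lattice point $\gamma$ within $K\sigma/\sqrt n$ of $\theta_0$ has an event $\mathcal B_\gamma\in\mathcal G$ of probability at most $\beta$. Then*
$$\Pr\big(\mathcal D,\ |\hat\gamma-\theta_0|\le K\sigma/\sqrt n,\ \mathcal B_{\hat\gamma}\big)\le C_K\big(1+\sigma/\sqrt{nr}\big)^p\sqrt\beta.$$

*Proof.* The variable $\omega_\gamma=\sup_{|\theta-\gamma|\le\sqrt p\,r}|g(\theta)-g(\gamma)|$ is $\mathcal G$-measurable. By (A.4), $\|\omega_\gamma\|_{2p}\le C(nr+\sigma\sqrt{nr})$.

If $\hat\gamma=\gamma$, then $|g(\gamma)|\le\omega_\gamma$ by (A.6). On $\mathcal D$, the conditional density of $g(\gamma)$ given $\mathcal G$ is at most $C(\sigma\sqrt n)^{-p}$. Therefore
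$$\Pr(\mathcal D,\hat\gamma=\gamma,\mathcal B_\gamma)\le\frac{C\,\mathbb E[\omega_\gamma^p\mathbf 1_{\mathcal B_\gamma}]}{(\sigma\sqrt n)^p}\le C\Big(\frac{nr+\sigma\sqrt{nr}}{\sigma\sqrt n}\Big)^p\sqrt\beta.$$
Sum over the at most $C_K(\sigma/(r\sqrt n))^p$ lattice points. ∎

In each application we first choose $K$ so that $|\hat\gamma-\theta_0|\le K\sigma/\sqrt n$ has probability as close to one as required.

## Appendix C: Growth of the loss near its minimum

For a unit vector $\xi$ and $\bar t>0$, define
$$\Psi_\xi(t)=\max_{\theta\in\mathcal N}\{t\,\xi^\top(\theta-\hat\theta)-L(\theta)+L(\hat\theta)\},\qquad Q_\xi(\bar t)=\sup_{0<|t|\le\bar t}\frac{\Psi_\xi(t)}{t^2}.$$
For all $\theta\in\mathcal N$ and $|t|\le\bar t$, these definitions give
$$L(\theta)-L(\hat\theta)\ge t\,\xi^\top(\theta-\hat\theta)-Q_\xi(\bar t)t^2.\tag{C.1}$$

**Lemma 4.**

*(a) There is $K_n=O_p(1)$ such that $n|\theta-\hat\theta|^2\le K_n\{L(\theta)-L(\hat\theta)\}$ for all $\theta\in\mathcal N$, whp.*

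*(b) If $\sigma\to\infty$ and $\bar t=o(\sigma^2)$, then $Q_\xi(\bar t)=o_p(1/n)$ for each fixed unit vector $\xi\in\mathcal H$.*

*Proof.* *Reducing to one scale.* The function $\Psi_\xi$ is convex, nonnegative and zero at the origin. Let $\mu$ be its second-derivative measure. For $\bar t\le\sigma\sqrt n$ put
$$\mu^*(t')=\sup_{0<t\le\bar t}\mu[t'-t,t'+t]/t.$$
Since $|\Psi_\xi'(t)|\le\mu[-|t|,|t|]$, we have $Q_\xi(\bar t)\le\mu^*(0)$. The Hardy–Littlewood maximal inequality gives
$$\operatorname{Leb}\{|t'|\le\bar t:\mu^*(t')>y\}\le C\mu[-2\bar t,2\bar t]/y.$$

By Lemma 2(a), on $\mathcal D$ the quantity $\mu^*(t')$ is $\mu^*(0)$ computed after a noise shift of length at most $C|t'|/(\sigma\sqrt n)\le C$. For a standard Gaussian vector, Cauchy–Schwarz gives
$$\Pr(\epsilon\in E)^2\le e^{|\nu|^2}\Pr(\epsilon+\nu\in E).$$
Apply this given the inputs, and average over the inputs and over $t'\in[-\bar t,\bar t]$. With Jensen's inequality this yields
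$$\Pr\big(\mathcal D,\ Q_\xi(\bar t)>y\big)^2\le C\,\mathbb E\min\Big\{1,\frac{\mu[-2\bar t,2\bar t]}{\bar t\,y}\Big\}.\tag{C.2}$$
Here $\mu[-2\bar t,2\bar t]=\xi^\top(\theta_+-\theta_-)$ for suitable minimizers $\theta_\pm$ of $L(\theta)\mp2\bar t\,\xi^\top\theta$ over $\mathcal N$.

*Part (a).* Take $\bar t=\sigma\sqrt n$. By (A.5), $|\theta_+-\theta_-|=O_p(\bar t/n)$, so (C.2) gives $Q_\xi(\bar t)=O_p(1/n)$. Set
$$Q=\max_{l\le p}Q_{\mathbf e_l}(\bar t)+\frac{3W}{c_0n\bar t}+\frac1n=O_p(1/n).$$
If $|\theta-\theta_0|\le2W/(c_0n)$, then $|\theta-\hat\theta|\le3W/(c_0n)$. We may then use $t=(\theta-\hat\theta)_l/(2Q)$ in (C.1), obtaining
$$L(\theta)-L(\hat\theta)\ge(\theta-\hat\theta)_l^2/(4Q)\quad\text{for every }l.$$
For all other $\theta$, (A.5) gives
$$L(\theta)-L(\hat\theta)\ge\tfrac12c_0n|\theta-\theta_0|^2\ge\tfrac29c_0n|\theta-\hat\theta|^2.$$

*Part (b).* Since $Q_\xi$ is nondecreasing, we may assume $\bar t\ge\sigma^{3/2}$. By (a), whp,
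$$|\theta_\pm-\hat\theta|\le2K_n\bar t/n,\qquad L(\theta_\pm)-L(\hat\theta)\le4K_n\bar t^2/n.$$
Apply Lemma 5 below with $M=\varepsilon\bar t$, for each fixed $\varepsilon>0$. It gives $u_j(\theta_\pm)-u_j(\hat\theta)=o_p(\bar t/n)$.

For $\xi\in\mathcal H$ we have $\xi^\top\theta=\sum_j\lambda_j(\theta)\,\xi_j^\top u_j(\theta)$. Also $u_j(\hat\theta)=o_p(1)$ and $\lambda_j(\theta_\pm)-\lambda_j(\hat\theta)=O_p(\bar t/n)$. Hence $\xi^\top(\theta_\pm-\hat\theta)=o_p(\bar t/n)$, and (C.2) finishes the proof. ∎

**Lemma 5 (Isolation).** *There is a constant $C_0$ with the following property. Suppose that $\sigma\to\infty$ and $\sigma\le M=o(\sigma^2)$, and put $\rho=M/n$. For every fixed $K$, whp, all $\theta\in\mathcal N$ with $L(\theta)\le L(\hat\theta)+Kn\rho^2$ satisfy*
$$\max_j|u_j(\theta)-u_j(\hat\theta)|\le C_0\rho.$$

*Proof.* Fix $j$ and write $u=u_j$. Let $\mathcal U$ be a maximal $\rho$-separated subset of $u(\mathcal N)$. For $a\in\mathcal U$ put
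$$I_a=\{i:X_i\in O_j,\ |(w_{0j}+a)^\top\tilde X_i|\le\rho\},$$
and abbreviate $F_a=F_{I_a}$ and $\nu_a=\nu_{I_a}$. Call $a$ *balanced* if $I_a$ has between $c_1M$ and $C_1M$ inputs in each ball $O_{jk}$. By (A.2) and the binomial Chernoff bound, the constants can be chosen so that this fails with probability at most $Ce^{-cM}$.

*Separating near and far hyperplanes.* Write
$$w_j^\top\tilde X_i=\lambda_j\{(w_{0j}+a)^\top\tilde X_i+(u(\theta)-a)^\top\tilde X_i\}.$$
For balanced $a$, the set $I_a$ contains at least $c_1M$ disjoint $d$-tuples with one input in each ball. So (A.1) gives
$$cM|u(\theta)-a|-CM\rho\le F_a(\theta)\le CM(|u(\theta)-a|+\rho).$$
For a sufficiently large constant $C_2$, the compact sets
$$\mathcal N_a=\{\theta\in\mathcal N:|u(\theta)-a|\le\rho\},\qquad\mathcal N_a'=\{\theta\in\mathcal N:|u(\theta)-a|\ge C_2\rho\}$$
therefore satisfy
$$\min_{\mathcal N_a'}F_a-\max_{\mathcal N_a}F_a\ge M\rho.\tag{C.3}$$

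*Excluding near ties.* Define
$$\Delta_a=\min_{\mathcal N_a'}L-\min_{\mathcal N_a}L,\qquad Z_a=\nu_a^\top\epsilon/|\nu_a|.$$
Condition on inputs for which $\mathcal D$ holds and $a$ is balanced, and on the component of $\epsilon$ orthogonal to $\nu_a$. Then $Z_a$ is standard normal. By Lemma 2(b) and (C.3), $\Delta_a$ is a continuous function of $Z_a$ that increases at rate at least
$$\sigma M\rho/|\nu_a|\ge c\sigma\rho\sqrt M.$$
Let $z_a$ be its zero, and put $T=(\sigma^2/M)^{1/4}\to\infty$. The event $0\le\Delta_a\le Kn\rho^2$ confines $Z_a$ to $[z_a,z_a+CK/T^2]$.

The normal hazard rate is at most $2T$ on $(-\infty,T]$. So, conditionally,
$$\Pr(0\le\Delta_a\le Kn\rho^2,\ Z_a\le T)\le\frac{CK}T\Pr(Z_a>z_a)\le\frac{CK}T\Pr(\hat\theta\notin\mathcal N_a').$$
For any outcome, only boundedly many $a\in\mathcal U$ have $\hat\theta\notin\mathcal N_a'$. Removing the conditioning and summing over $a$ gives
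$$\Pr\big(\mathcal D,\text{ some balanced }a\text{ has }Z_a\le T\text{ and }0\le\Delta_a\le Kn\rho^2\big)\le CK/T\to0.\tag{C.4}$$

*Controlling the selected $a$.* Apply Lemma 3 with $r=\rho$. Let $\mathcal B_\gamma$ be the event that some $a$ within $C\rho$ of $u(\gamma)$ is unbalanced or has
$$\Big|\sum_{i\in I_a}\epsilon_i\Big|>\tfrac12T\sqrt{|I_a|}.$$
For $\gamma$ within $O(\sigma/\sqrt n)$ of $\theta_0$, these sets $I_a$ contain no stable input. Thus $\mathcal B_\gamma\in\mathcal G$, and $\Pr(\mathcal B_\gamma)\le Ce^{-cM}+Ce^{-T^2/8}$. The factor in Lemma 3 is $(1+T^2)^p$, and $T^4\le M$, so its bound tends to zero.

Since $u$ is Lipschitz, every $a$ with $\hat\theta\in\mathcal N_a$ is within $C\rho$ of $u(\hat\gamma)$. Hence, whp, every such $a$ is balanced and, by Lemma 2(b), has
$$Z_a\le T/2+C|\zeta|/(\sigma\sqrt n)\le T.$$
Such an $a$ exists and has $\Delta_a\ge0$. By (C.4) it has $\Delta_a>Kn\rho^2$ whp. Then no $\theta$ in the statement lies in $\mathcal N_a'$, and we may take $C_0=C_2+1$. ∎

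## Appendix D: Directional derivatives for ReLU networks

Write $L'(\theta;v)$ for the one-sided directional derivative. It is continuous and positively homogeneous in $v$.

**Lemma 6.** *Suppose that $\Omega_n$ holds, that $\hat\theta$ is unique, and that $L'(\hat\theta;v)>0$ for every nonzero $v\in\mathcal H$. Then the fit is pinned.*

*Proof.* Suppose fewer than $d$ inputs lie on the $j$th fitted hyperplane. Then some nonzero $v\in\mathcal H$, supported on block $j$, has $v_j^\top\tilde X_i=0$ for all of them. This gives $L'(\hat\theta;-v)=-L'(\hat\theta;v)$, a contradiction.

Near $\hat\theta$ use coordinates $(b,\beta,v)$, where $w_j=\beta_j(\hat w_j+v_j)$ and $v\in\mathcal H$. For small $v$, the quantities
$$\Delta_{ij}(v)=s_j\big\{((\hat w_j+v_j)^\top\tilde X_i)_+-(\hat w_j^\top\tilde X_i)_+\big\}$$
are positively homogeneous and $O(|v|)$. Expanding the squares gives
$$L_P(b,\beta,v)-L_P(b,\beta,0)\ge-\sum_inP_i\big(Y_i-f_{b,\beta,0}(X_i)\big)\sum_j\beta_j\Delta_{ij}(v).$$
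At $(P,b,\beta)=(P^0,\hat b,\mathbf 1)$ the right side equals $L'(\hat\theta;v)$, which is at least a positive multiple of $|v|$. Nearby it differs from this by $o(1)|v|$, so it stays positive for $v\ne0$.

By uniqueness, the minimizers of $L_P$ tend to $\hat\theta$ as $P\to P^0$. They must therefore have $v=0$. The remaining coordinates $(b,\beta)$ locally minimize the weighted least-squares criterion for the features $\hat z$. This criterion is strictly convex, since otherwise $\hat\theta$ would not be unique. ∎

**Proof of Theorem 1(a).** Fix an orthonormal basis of $\mathcal H$ and $\varepsilon>0$. By Lemma 4(b), whp, $Q_\xi(1)\le\varepsilon/n$ for every basis vector $\xi$.

Given a unit vector $v\in\mathcal H$, choose a basis vector with $(\xi^\top v)^2\ge1/(hd)$. For small $\tau>0$, inequality (C.1) with $t=n\tau\,\xi^\top v/(2\varepsilon)$ gives
$$L(\hat\theta+\tau v)-L(\hat\theta)\ge\frac{n\tau^2}{4\varepsilon hd}.$$
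On the other hand, each $f_{\hat\theta+\tau v}(X_i)$ is affine in small $\tau\ge0$, with slope at most $\sqrt p$ in absolute value. So
$$L(\hat\theta+\tau v)-L(\hat\theta)\le\tau L'(\hat\theta;v)+\tfrac12pn\tau^2.$$
For $\varepsilon<1/(2phd)$ these inequalities force $L'(\hat\theta;v)>0$. Lemma 6 applies. ∎

**Proof of Theorem 1(b).** Here constants may depend on the fixed $\sigma$. We show that a bounded shift of the noise pins a typical sample. A *frame* is a set of indices $I=\{i_{jk}\}$ with one input in each ball $O_{jk}$.

*Two local facts.* We use Lemma 3 with $r=1/n$, for which its factor is constant.

1. With probability arbitrarily close to one when $K$ is large, some frame satisfies $|\hat w_j^\top\tilde X_{i_{jk}}|\le K/n$ and $|\epsilon_{i_{jk}}|\le1$ for all $j,k$. Indeed, with a fixed lattice point in place of $\hat\theta$, the event of failure belongs to $\mathcal G$ and has probability at most $hd\,e^{-cK}$ by (A.2). Passing from $\hat\gamma$ to $\hat\theta$ changes $K$ by a constant.

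2. For each $K$, $\sup_{|\theta-\hat\theta|\le K/n}|g(\theta)|=O_p(1)$. Indeed, the oscillation of $g$ within $(K+\sqrt p)/n$ of a fixed lattice point is $\mathcal G$-measurable and bounded in $L^2$ by (A.4). Lemma 3 makes it $O_p(1)$ at $\hat\gamma$, and (A.6) bounds $|g(\hat\gamma)|$ by it.

Choose $K_1$ so that, with probability at least $3/4$, all of the following hold: the event $\mathcal D$, Lemma 4(a) with constant $K_1$, the first fact with constant $K_1$, and
$$|\zeta|\le K_1\sqrt n,\qquad|\hat\theta-\theta_0|\le K_1/\sqrt n.$$

*An exact penalty.* Let $I$ be a frame as in the first fact. By (A.1), each $\theta$ has a unique $v\in\mathcal H$ with $F_I(\theta-v)=0$. Write $\Pi\theta=\theta-v$. Again by (A.1), there is a constant $C_3$ with
$$|\theta-\Pi\theta|\le C_3F_I(\theta),\qquad|v|\le C_3F_I(v)\quad(v\in\mathcal H).$$
In particular $|\Pi\hat\theta-\hat\theta|\le CK_1/n$. By the second fact, there is $K_2$ such that $L(\Pi\hat\theta)\le L(\hat\theta)+K_2/n$, outside an event of probability at most $1/8$.

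For $\tau\ge0$, let $\theta^*$ be any minimizer of $L+\sigma\tau F_I$ over $\mathcal N$. Then $L(\theta^*)\le L(\Pi\hat\theta)$. Lemma 4(a) and the Lipschitz property of $F_I$ place both $\theta^*$ and $\Pi\theta^*$ within $K_3/n$ of $\hat\theta$, where $K_3$ does not depend on $\tau$.

By the second fact, $L$ is $K_4$-Lipschitz within $2K_3/n$ of $\hat\theta$, outside another event of probability at most $1/8$. Now fix $\tau$ with $\sigma\tau>C_3K_4$. The inequalities
$$\sigma\tau F_I(\theta^*)\le L(\Pi\theta^*)-L(\theta^*)\le C_3K_4F_I(\theta^*)$$
force $F_I(\theta^*)=0$. The derivative of $L+\sigma\tau F_I$ at $\theta^*$ in a nonzero direction $v\in\mathcal H$ is then at least $(\sigma\tau/C_3-K_4)|v|>0$.

*Changing measure.* Let $\mathcal E_I$ be the event that all the bounds above hold with frame $I$. The union of these events has probability at least $1/2$. Let $\mathcal E_I'$ be the event that every minimizer of $L$ over $\mathcal N$ has $F_I=0$ and a positive derivative in each nonzero hidden direction.

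Fix the inputs. By Lemma 2(b), translation by $\tau\nu_I$ maps $\mathcal E_I$ into $\mathcal E_I'$. On $\mathcal E_I$ both $|\nu_I|$ and $|\nu_I^\top\epsilon|$ are bounded, so the translation lowers the Gaussian density by at most a constant factor. Hence
$$\Pr(\mathcal E_I'\mid X_1,\dots,X_n)\ge c\Pr(\mathcal E_I\mid X_1,\dots,X_n).$$
The events $\mathcal E_I'$ are almost surely disjoint, since two different frames would put $d+1$ inputs on one hyperplane. Summing over frames and integrating shows that their union has probability at least $c/2$. The other hypotheses of Lemma 6 hold whp. ∎

**Proof of Corollary 1.** For a pinned fit, differentiating the weighted linear regression gives
$$U_i(x)=\hat z(x)^\top\Big(\frac1n\sum_l\hat z(X_l)\hat z(X_l)^\top\Big)^{-1}\hat z(X_i)\hat e_i.$$
Since $\hat z\to z$ and $\hat f\to f_0$ uniformly in probability, on this event
$$\frac1{n\sigma^2}\sum_i\big(U_i(x)-\phi(x)^\top A_{\rm out}\phi_ie_i\big)^2=o_p(1).\tag{D.1}$$
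Note that $A_{\rm out}GA_{\rm out}=A_{\rm out}$. If $\sigma\to\infty$ or $\eta=f_0$, it follows that $n\hat V_{\rm IJ}(x)/\sigma^2=V_{\rm out}(x)+o_p(1)$ on the pinned event. Theorem 1 and Proposition 1 now give the limits and the inconsistency.

Under correct specification $H=G$. The matrix $G^{1/2}A_{\rm out}G^{1/2}$ is an orthogonal projection of rank $h+1$. This gives $V_{\rm out}\le V_{\rm true}$, and taking traces gives the two averages. ∎

## Appendix E: Limits of the jackknife estimates

**Proof of Theorem 2.** Put
$$r=\frac{\sigma\sqrt m}n,\qquad D=\hat\theta_P-\hat\theta,\qquad S_P=\sum_i\delta_i\phi_ie_i,\qquad W_P=\sup_{\mathcal N}\Big|\sum_i\delta_ig_i\Big|.$$
Since $\sum_i\delta_i=0$, (A.3) gives $\|W_P\|_4\le Cnr$. The function $L_P-L$ is $W_P$-Lipschitz, so Lemma 4(a) gives, whp,
$$L(\hat\theta_P)-L(\hat\theta)\le W_P|D|,\qquad|D|\le K_nW_P/n=O_p(r).\tag{E.1}$$
By (A.4), uniformly on any shrinking ball about $\theta_0$,
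$$\sum_i\delta_ig_i(\theta)=-S_P+o_p(nr).\tag{E.2}$$
We show that
$$D=AS_P/n+o_p(r),\tag{E.3}$$
which implies (4.1).

*Small reweightings.* Suppose $m/\sigma^2\to0$, so that $nr=o(\sigma^2)$. For a unit vector $\xi\in\mathcal H$ and fixed $K$, use (C.1) with $t=\pm Knr$ and then (E.1):
$$|\xi^\top D|\le\frac{W_P|D|}{Knr}+Knr\,Q_\xi(Knr).$$
The first term is $O_p(r)/K$, and the second is $o_p(r)$ by Lemma 4(b). As $K$ is arbitrary, $\xi^\top D=o_p(r)$. Hence $D=J\alpha+o_p(r)$ for some random $\alpha\in\mathbb R^{h+1}$.

To find $\alpha$, consider the Lipschitz function
$$\chi(\theta)=\sum_i(Y_i-f_\theta(X_i))z_\theta(X_i)=-J_\theta^\top g(\theta).$$
Write $g_{[j]}$ for the $j$th block of $g$. Almost everywhere, the derivative of $\chi$ in direction $v$ is
$$-\sum_iz_\theta(X_i)\phi_\theta(X_i)^\top v-\big(0,g_{[1]}(\theta)^\top v_1,\dots,g_{[h]}(\theta)^\top v_h\big)^\top.$$
On a shrinking ball about $\theta_0$ we have $\sup|g|=o_p(n)$. With (A.2), the derivative is uniformly $-nJ^\top Gv+o_p(n)|v|$. Thus
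$$\chi(\hat\theta_P)-\chi(\hat\theta)=-nJ^\top GD+o_p(nr).$$

Both losses are smooth in $b$ and under rescaling of each $w_j$. Their normal equations in these variables are
$$\chi(\hat\theta)=0,\qquad\chi(\hat\theta_P)=J_{\hat\theta_P}^\top\sum_i\delta_ig_i(\hat\theta_P).$$
With (E.2), this gives $nJ^\top GD=J^\top S_P+o_p(nr)$. Substituting $D=J\alpha+o_p(r)$ proves (E.3) with $A=A_{\rm out}$.

*Large reweightings.* Suppose $m/\sigma^2\to\infty$, so that $\sigma\sqrt{nr}=o(nr)$. For fixed $K$ and $\varepsilon>0$, let $\mathcal B_\gamma$ be the event
$$\sup_{|\theta-\gamma|\le Kr}|g(\theta)-g(\gamma)-nH(\theta-\gamma)|>\varepsilon nr.$$
It belongs to $\mathcal G$. By (A.4) and continuity of $\nabla^2R$, its probability tends to zero uniformly over $\gamma$ within $O(\sigma/\sqrt n)$ of $\theta_0$. The factor in Lemma 3 is bounded, so $\Pr(\mathcal B_{\hat\gamma})\to0$.

Both minimizers are within $O_p(r)$ of $\hat\gamma$. Applying (A.6) at each, and using (E.2), gives
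$$g(\hat\gamma)+nH(\hat\theta-\hat\gamma)=o_p(nr),\qquad g(\hat\gamma)+nH(\hat\theta_P-\hat\gamma)-S_P=o_p(nr).$$
Subtracting proves (E.3) with $A=H^{-1}$.

*Averaging over permutations.* Expansion (4.1) holds along every deterministic sequence of permutations of $P$. It therefore holds for an independent uniform permutation $\pi$. Let $\mathcal R_\pi$ be its remainder divided by $r$.

Restrict to the event that $\Omega_n$ holds and that Lemma 4(a) holds with $K_n\le K$. This event does not depend on $\pi$, and its probability is arbitrarily close to one for large $K$. Predictions are bounded, so on it (E.1) gives
$$|\mathcal R_\pi|\le C(1+K)\frac{W_{\pi P}}{nr}+\frac Cr\mathbf 1\{\text{localization fails for }\pi P\}.\tag{E.4}$$
The exceptional event has probability $O(r^4)$, so the right side has a bounded fourth moment. Uniform integrability gives $\mathbb E_\pi\mathcal R_\pi^2=o_p(1)$.

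Finally, for $a_i=\phi(x)^\top A\phi_ie_i$,
$$\mathbb E_\pi\Big(\sum_i\delta_{\pi(i)}a_i\Big)^2=\frac m{n-1}\sum_i(a_i-\bar a)^2.$$
The law of large numbers now gives $n\hat V_P(x)/\sigma^2\xrightarrow{p}\phi(x)^\top AGA\,\phi(x)$. This is the stated limit in each case. ∎

**Proof of Corollary 2.** For (a), the linear regression satisfies
$$\check f(x)-f_0(x)=n^{-1}\phi(x)^\top A_{\rm out}\sum_i\phi_ie_i+o_p(\sigma/\sqrt n).$$
Together with (A.7) and $H=G$, this gives
$$\frac{\sqrt n}\sigma\big(\hat f(x)-\check f(x)\big)\xrightarrow{d}N\big(0,V_{\rm true}(x)-V_{\rm out}(x)\big).$$
The directional derivatives of both models satisfy (D.1). The denominator of the test statistic is therefore $o_p(\sigma^2/n)$, and the statistic diverges in probability.

For (b), put $d_i=\hat f(X_i)-\hat f_{-i}(X_i)$. Deleting a uniformly chosen observation $i$ has $r\sim\sigma/n$ and $S_P=-\phi_ie_i+o_p(\sigma)$. By (A.2), whp, both fitted networks have gradient features $\phi_i$ at $X_i$. Thus (E.3) gives
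$$d_i=V_{\rm out}(X_i)e_i/n+o_p(\sigma/n).$$
The domination used in (E.4) applies again and yields
$$\sum_i\big(d_i-V_{\rm out}(X_i)e_i/n\big)^2=o_p(\sigma^2/n).$$
By Cauchy–Schwarz and the law of large numbers,
$${\rm CV}-{\rm RSS}=2\sum_i\hat e_id_i+\sum_id_i^2=2\sigma^2\,\mathbb EV_{\rm out}(X)+o_p(\sigma^2).$$
Since $\mathbb EV_{\rm out}(X)=\operatorname{tr}(A_{\rm out}G)=h+1$, the result follows. ∎
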